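\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumptions}

\begin{document}

\title{Chentsov's theorem for all natural tensors\\ on statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chentsov's theorem concerns tensors that a statistical model inherits from an ambient space of measures. It therefore says nothing about quantities, such as statistical curvature, that depend on the shape of the individual model. We classify all rules that attach a smooth tensor field to each statistical model of a given dimension, are invariant under sufficient statistics and local reparameterisations, and scale as a power of the sample size under independent and identically distributed extensions. Every such rule is a universal polynomial in the Fisher information metric, its inverse and the cumulants of the log-likelihood derivatives. No continuity with respect to the model is assumed, and neither is dependence on finitely many derivatives or moments. The first two cases of the classification characterise the Fisher information metric and the Amari--Chentsov tensor (up to trace terms) on general models, which answers two questions of Dowty. Further cases give uniqueness theorems for the Jeffreys prior and for Efron's curvature, and show that there are exactly seven independent scalar invariants of order $1/n$ in each dimension above one.
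\end{abstract}

\section{Introduction}
\label{S:intro}

The usual justification for doing geometry on a statistical model is Chentsov's theorem, according to which invariance under sufficient statistics singles out the Fisher information metric and the $\alpha$-connections \cite{Chentsov,AmariNagaoka}. However, statistics uses more geometry than this. The information lost by the maximum likelihood estimator is governed by Efron's curvature \cite{Efron}, and the Bartlett correction to the likelihood ratio statistic is a combination of several scalar invariants \cite{McCullaghCox}. These quantities were found by calculation. Chentsov's theorem does not explain why they are the ones that appear, or say whether there are others.

The theorem was first proved for finite data spaces \cite{Chentsov,Campbell}. It was extended to infinite data spaces by Ay, Jost, L\^e and Schwachh\"ofer \cite{AJLS}, by Bauer, Bruveris and Michor \cite{BBM} and by L\^e \cite{Le}, and Schwachh\"ofer et al.\ \cite{SAJL} classified the invariant tensors of every order. In all of this work the tensor lives on a large space of measures, and a model receives it by restriction. Its value on given tangent vectors therefore cannot depend on the rest of the model. This excludes curvature from the outset, and it also excludes many possible metrics, connections and priors.

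Dowty \cite{Dowty} drew attention to the possibility of other natural metrics on an individual model, and proposed using the behaviour of a metric under independent and identically distributed (IID) extensions to rule them out. By means of the central limit theorem, he characterised the Fisher information metric on exponential families and, in the published version, on curved exponential families. He assumed that the length of a tangent vector is a function of that vector alone, and that this function has a continuity property under weak convergence to the normal distribution. Matsumoto \cite{Matsumoto} had earlier obtained a characterisation from monotonicity, additivity and an asymptotic continuity condition. Dowty left open whether his approach applies to general models, and whether it can characterise the Amari--Chentsov tensors.

Here we show that IID scaling determines the local invariants of statistical models at every order in the sample size. Suppose that each $d$-dimensional model carries a smooth tensor field of order $k$, that these fields are invariant under sufficient statistics and local reparameterisations, and that passing to the $n$-fold IID extension multiplies the field by $n^w$. Theorem \ref{T:main} says that the field is then a linear combination of contractions of cumulants of log-likelihood derivatives, and it identifies the space of all such fields with an explicit, finite-dimensional space of orthogonal invariants. In particular, $w$ must be an integer and $w\le k/2$, unless the field is zero.

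The hypotheses allow the tensor at a point to depend on the whole germ of the model there, and they impose no continuity or measurability on this dependence. The classification has the following consequences, among others.
\begin{itemize}
\item The Fisher information metric is, up to rescaling, the only invariant metric that is proportional to the sample size.
\item The invariant connections that do not depend on the sample size are the $\alpha$-connections, modified by three trace terms. Compatibility with product models removes these terms.
\item If $d\ge2$ then the Jeffreys prior is the only invariant prior that does not depend on the sample size.
\item If $d=1$ then Efron's squared curvature is, up to rescaling, the only non-negative invariant of order $1/n$ that vanishes on exponential families.
\end{itemize}

The tensors in the classification are those constructed by McCullagh and Cox \cite{McCullaghCox,McCullagh}, and our contribution is to prove that there are no others. The statement is modelled on the invariant theory of Riemannian metrics due to Gilkey \cite{Gilkey}, Atiyah, Bott and Patodi \cite{ABP} and Epstein \cite{Epstein}. From Epstein we take both the naturality axiom and the principle that homogeneity can force a natural tensor to be polynomial. The device of planting a sequence of germs in one smooth object goes back to Peetre \cite{Peetre} and Slov\'ak \cite{Slovak}, see also \cite{NavarroSancho}. For additive functionals of a single distribution, cumulants have been characterised under continuity hypotheses in \cite{Mattner,Cerda}. The difficulty in our setting is that even a finite jet of a model is an arbitrary probability distribution, and that IID extension acts on it by convolution powers, which do not form a smooth group of dilations. We deal with this through an estimate for finite differences, combined with Lindeberg's idea of replacing summands by normal ones.

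Section \ref{S:models} defines statistical models and their cumulant tensors, and Section \ref{S:curved} describes the auxiliary models that we use. The invariance conditions are given in Section \ref{S:assumptions}, and the classification is proved in Section \ref{S:main}. Section \ref{S:applications} derives its consequences, and Section \ref{S:discussion} reviews the argument informally and discusses its limits. Two gluing constructions are carried out in the appendix.

\section{Statistical models and their cumulant tensors}
\label{S:models}

The dimension $d\ge1$ is fixed throughout. Smooth means infinitely differentiable, $\partial^\alpha$ is a partial derivative in the parameter, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable or vector.

\subsection{Models}

Let $\mu$ be a non-zero $\sigma$-finite measure on a data space $\cX$ and let $\Theta\subseteq\R^d$ be open. Let $\ell(x,\theta)$ be a real function that is measurable in $x$ and, for almost every $x$, smooth in $\theta$. We usually suppress $x$. Suppose that
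\begin{equation}
\label{E:moments}
\theta\mapsto\int|\partial^\alpha\ell(\theta)|^q\,e^{\ell(\theta)}d\mu
\quad\text{is locally bounded, for all $\alpha\ne0$ and $q=0,1,2,\dots$}
\end{equation}
Let $P_\theta$ be the probability measure proportional to $e^{\ell(\theta)}\mu$, and let $g=\Cov_\theta(\nabla\ell(\theta))$ be the Fisher information. We call $\cM=(P_\theta)_{\theta\in\Theta}$ a \emph{model} if $g$ is everywhere positive definite. In general, $\cM(\ell)$ denotes the model obtained by restricting to the set where $g$ is positive definite. Adding a function of $\theta$ alone to $\ell$ does not change $\cM(\ell)$.

If $f$ is a polynomial in the derivatives $\partial^\alpha\ell$, $\alpha\neq0$, then every derivative of $fe^\ell$ has the same form as $fe^\ell$. So the Sobolev embedding $W^{d+1,1}\subset C^0$, Fubini's theorem and (\ref{E:moments}) give
\begin{equation}
\label{E:envelope}
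\int\sup_{\theta\in K}\big(|f|e^\ell\big)\,d\mu<\infty\quad\text{for every compact $K\subset\Theta$.}
\end{equation}
We may therefore differentiate under the integral sign, and all moments of the derivatives of $\ell$ are smooth in $\theta$.

\subsection{Cumulant tensors}

We recall the construction of \cite{McCullaghCox,McCullagh}. Fix $\theta_*\in\Theta$ and consider the formal series
\[
\psi(\theta)=\sum_{\alpha\ne0}\Cov_{\theta_*}\!\big(\partial^\alpha\ell(\theta_*),\,d\ell(\theta_*)\big)\frac{(\theta-\theta_*)^\alpha}{\alpha!},
\]
which has values in the cotangent space at $\theta_*$. Under a change of coordinates it transforms by substitution, because the Taylor series of $\ell$ does. Its linear part is $g$, which is invertible. Coordinates centred at $\theta_*$ are \emph{canonical} if $\psi$ is linear in them, that is, if all higher derivatives of $\ell$ at $\theta_*$ are uncorrelated with the score. They exist, since by Borel's lemma $\psi$ is the Taylor series of a local diffeomorphism, and their Taylor series is unique up to a linear map. We call them \emph{normal} if also $g=I$ at $\theta_*$.

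It follows that the $r$-th derivative $V_r$ of $\ell$ at $\theta_*$, taken in canonical coordinates, is a well-defined random symmetric tensor. For integers $\lambda_1\ge\dots\ge\lambda_p\ge1$ with $p\ge2$, let
\[
K_\lambda(\theta_*)=\operatorname{cum}_{\theta_*}(V_{\lambda_1},\dots,V_{\lambda_p})
\]
be the joint cumulant. This is a tensor of order $|\lambda|=\lambda_1+\dots+\lambda_p$. In arbitrary coordinates it is a polynomial in $g^{-1}$ and the joint cumulants, of order at least two, of the derivatives of $\ell$, so it is smooth in $\theta_*$. We have $K_{11}=g$ and $K_{r1}=0$ for $r\ge2$. We call the remaining tensors $K_\lambda$ \emph{basic}, and we give $K_\lambda$ the \emph{degree} $|\lambda|-2\ge1$.

The only basic tensor of degree $1$ is the Amari--Chentsov tensor $\kappa=K_{111}$. We write $\tau_a=g^{bc}\kappa_{abc}$ for its trace. The basic tensors of degree $2$ are $K_{1111}$, $K_{211}$ and $K_{22}$.

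In normal coordinates, $K_\lambda(\theta_*)$ lies in the space $W_\lambda$ of tensors on $\R^d$ that are symmetric within each of the $p$ blocks of indices and under exchanges of blocks of equal size. The next lemma shows that the basic tensors satisfy no other identities.

\begin{lemma}
\label{L:free}
Take any finite list of basic tensors. Their joint values at $0$, over all models with finite data space whose given coordinates are normal at $0$, form a subset of $\bigoplus W_\lambda$ with non-empty interior.
\end{lemma}

\begin{proof}
Let $m\geq2$ be at least every $|\lambda|$ in the list, and let $X=(X_\alpha)_{1\le|\alpha|\le m}$ have independent, standardised entries, each taking $m+1$ values. The monomials of degree at most $m$ are linearly independent on the support of $X$. So perturbing the probabilities on this support produces all nearby values of the moments of orders $1,\dots,m$, and hence of the cumulants of these orders. Restrict to perturbations that keep the covariance matrix equal to the identity, and take $\ell(\theta)=\sum X_\alpha\theta^\alpha/\alpha!$.
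\end{proof}

An \emph{elementary tensor} is obtained by taking a tensor product of basic tensors and copies of $g$, contracting some pairs of indices with $g^{-1}$, and permuting the other indices. Its degree is the sum of the degrees of its basic factors. There are finitely many elementary tensors of each order and degree, up to constant factors.

\section{Curved exponential families and their derived models}
\label{S:curved}

\subsection{Rescaled IID extensions}

Let $\cE$ be the class of random functions $\ell(\theta)=\eta(\theta)\cdot\xi$, where $\eta$ is a smooth, vector-valued function on $\R^d$ and $\xi$ is a finite-dimensional random vector with $\E e^{a|\xi|}<\infty$ for every $a$. Taking $\mu$ to be the underlying probability measure $P$, each $\ell\in\cE$ satisfies (\ref{E:moments}). Every model with finite data space is locally of this form.

We say that $\ell\in\cE$ is \emph{$(q,B)$-bounded at $\theta_*$} if $g(\theta_*)\ge B^{-1}I$ and
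\[
\|\partial^\alpha\ell(\theta)\|_{L^q(P_{\theta_*})}\le B\qquad\text{for }1\le|\alpha|\le q\text{ and }|\theta-\theta_*|\le1.
\]
Given such an $\ell$, replace $P$ by $P_{\theta_*}$, translate $\theta_*$ to $0$, and subtract from $\ell(\theta)$ first $\ell(0)$ and then the mean. This only translates the model. With independent copies $\ell_{(b)}$ of the result, define
\begin{equation}
\label{E:rescaled}
\ell^{[n]}(\theta)=\sum_{b=1}^n\ell_{(b)}\big((n\,g(\theta_*))^{-1/2}\theta\big).
\end{equation}
Then $\ell^{[n]}\in\cE$, and $\cM(\ell^{[n]})$ is an affine reparameterisation of the $n$-fold IID extension of $\cM(\ell)$, with Fisher information $I$ at $0$.

We use two facts about centred IID random vectors $\xi_b$, for $q\ge2$. The first is the Marcinkiewicz--Zygmund inequality
\begin{equation}
\label{E:MZ}
\|\xi_1+\dots+\xi_n\|_q\le C_q\sqrt n\,\|\xi_1\|_q.
\end{equation}
The second is the central limit theorem in Wasserstein distance \cite[Thm.~1]{Bonis}. If $\Cov\xi_1=I$ and $\|\xi_1\|_{q+2}\le B$, then the sum can be coupled with a standard normal vector $Z$ so that
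\begin{equation}
\label{E:CLT}
\|n^{-1/2}(\xi_1+\dots+\xi_n)-Z\|_q\le Cn^{-1/2},
\end{equation}
where $C$ depends only on $q$, $B$ and the dimension. For a random function $u$, put
\[
\tn{u}_q=\max_{|\alpha|\le q}\ \sup_{|\theta|\le1}\|\partial^\alpha u(\theta)\|_q.
\]

\begin{lemma}
\label{L:clt}
Let $q\ge2$, let $\ell$ be $(q+2,B)$-bounded at $\theta_*$, and let $n\ge B$. Then $\ell^{[n]}$ can be coupled with a standard normal $Z$ so that $\tn{\ell^{[n]}-\theta\cdot Z}_q\le Cn^{-1/2}$, where $C$ depends only on $d$, $q$ and $B$.
\end{lemma}

\begin{proof}
Couple $\nabla\ell^{[n]}(0)$ with $Z$ by (\ref{E:CLT}). For $2\le|\alpha|\le q$ and $|\theta|\le1$, (\ref{E:MZ}) gives $\|\partial^\alpha\ell^{[n]}(\theta)\|_q\le Cn^{(1-|\alpha|)/2}$. The bounds for $|\alpha|\le1$ follow by integrating from $0$.
\end{proof}

\subsection{Gluing}

Let $e_1$ be the first coordinate vector of $\R^d$, and put $p_i=2^{-i}e_1$ and $p_i'=\frac23p_i$ for $i\ge1$. Both sequences tend to $0$. Call two models on the same parameter space \emph{equivalent} if they have sufficient statistics that push them forward to the same model. The following lemmas are proved in Appendix \ref{S:gluing}.

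\begin{lemma}
\label{L:glue}
There are integers $q_i\ge2$ and numbers $\epsilon_i>0$ with the following property. Suppose that each $\ell_i\in\cE$ vanishes at $0$, has Fisher information $I$ there, and satisfies $\tn{\ell_i-\theta\cdot Z_i}_{q_i}\le\epsilon_i$ for a standard normal $Z_i$. Then there is a model on a neighbourhood of $0$ which, for all large $i$, is equivalent near $p_i$ to the translate of $\cM(\ell_i)$ by $p_i$, and is equivalent near $p_i'$ to the normal location model $N(\theta,I)$.
\end{lemma}

\begin{lemma}
\label{L:finite}
Let $\cM$ be a model whose parameter space contains the closed unit ball. Then there is a model on a neighbourhood of $0$ which, for all large $i$, is equivalent near $p_i$ to a model with finite data space, and is equal near $p_i'$ to $\cM$.
\end{lemma}

\section{Invariance conditions}
\label{S:assumptions}

Fix an integer $k\ge0$ and a real number $w$. Suppose that every model $\cM$ has been given a smooth, covariant tensor field $T_\cM$ of order $k$ on its parameter space. No symmetry of the indices is required.

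\begin{assumption}
We call $T$ a \emph{natural tensor of order $k$ and weight $w$} if the following hold for every model $\cM=(P_\theta)_{\theta\in\Theta}$.
\begin{enumerate}
\item[A1] (IID extensions.) $T_{\cM^n}=n^wT_\cM$ for all $n\ge1$, where $\cM^n=(P_\theta^n)_{\theta\in\Theta}$.
\item[A2] (Sufficient statistics.) If a sufficient statistic pushes $\cM$ forward to a model $\cM'$, then $T_{\cM'}=T_\cM$.
\item[A3] (Local reparameterisations.) If $\phi$ is a diffeomorphism from an open subset of $\R^d$ onto an open subset of $\Theta$, then the tensor field of the model $(P_{\phi(\theta)})$ is $\phi^*T_\cM$.
\end{enumerate}
\end{assumption}

We write $T_\ell$ for $T_{\cM(\ell)}$. If $\ell=\eta\cdot\xi\in\cE$ then $\xi$ is sufficient, so $T_\ell$ depends only on $\eta$ and the distribution of $\xi$.

\begin{remark}
By (A3), $T_\cM(\theta)$ depends only on the germ of $\cM$ at $\theta$, and $T$ extends to models whose parameter spaces are manifolds. Models of different dimensions are never compared, so $T$ need not be compatible with restriction to lower-dimensional submodels. Tensors with contravariant indices are covered by lowering these indices with $g$.
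\end{remark}

\begin{remark}
\label{R:elementary}
Each $K_\lambda$ is natural of weight $1$. Indeed, likelihood ratios factor through sufficient statistics, and IID extension multiplies $\psi$ by $n$, so it preserves canonical coordinates and multiplies all cumulants by $n$. Thus $k-2w$ equals the degree for a basic tensor. This quantity adds under tensor products, vanishes for $g$ and is unchanged by contraction with $g^{-1}$. So an elementary tensor of order $k$ and degree $j$ is natural, and its weight is the integer $(k-j)/2$.
\end{remark}

\begin{remark}
\label{R:needed}
Each assumption is needed, even for metrics. Without (A1) we could take $(1+|\kappa|^2)g$, where $|\kappa|$ is the norm defined by $g$. Without (A2) we could take $2g$ on discrete models and $g$ on the others. If (A3) only concerned diffeomorphisms onto $\Theta$, we could take $2g$ on models where $K_{22}$ vanishes identically and $g$ on the others. Also, the theorem below would be false if the fields only had some fixed, finite order $r$ of differentiability. For if $s>r$ is odd then $|\kappa|^s$ is a $C^r$ scalar field that satisfies (A1)--(A3) with the non-integer weight $-s/2$.
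\end{remark}

\section{The main theorem}
\label{S:main}

In the following statement, the coordinates on $W_\lambda$ have degree $|\lambda|-2$, so a polynomial of given degree involves only finitely many basic tensors.

\begin{theorem}
\label{T:main}
Let $j=k-2w$. The natural tensors of order $k$ and weight $w$ are exactly the linear combinations, with constant coefficients, of the elementary tensors of order $k$ and degree $j$. More precisely, the formula
\begin{equation}
\label{E:main}
T_\cM=Q\big((K_\lambda)_{\lambda\text{ basic}}\big)\quad\text{at the centre of any normal coordinates}
\end{equation}
gives a bijection between these natural tensors and the $O(d)$-equivariant polynomial maps $Q:\bigoplus W_\lambda\to(\R^d)^{\otimes k}$ that are homogeneous of degree $j$. In particular, they form a finite-dimensional space, which is zero unless $w$ is an integer and $w\le k/2$.
\end{theorem}

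\begin{proof}
By Weyl's first fundamental theorem for the orthogonal group \cite{Weyl}, the equivariant polynomial maps of degree $j$ are spanned by those that define elementary tensors of degree $j$. These tensors are natural by Remark \ref{R:elementary}, and different polynomials give different tensors by Lemma \ref{L:free}. So let $T$ be any natural tensor of order $k$ and weight $w$. We must show that it has the form (\ref{E:main}).

Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ near $0$ and has compact support in the open unit ball.

\medskip\noindent
\emph{Claim 1: For each $r\ge1$ there is an integer $q(r)\ge2$ such that, for every $B$, the derivatives of $T_\ell$ at $\theta_*$ of order at most $r$ are bounded uniformly over all $\ell\in\cE$ and $\theta_*$ for which $\ell$ is $(q(r),B)$-bounded at $\theta_*$.}

Suppose this fails for some $r$, and let $q_i$ and $\epsilon_i$ be as in Lemma \ref{L:glue}. Then for each $i$ there is a $B_i$ such that these derivatives are unbounded on the class of $(q_i+2,B_i)$-bounded pairs $(\ell,\theta_*)$. By Lemma \ref{L:clt}, there is a single $n$ for which every pair in this class has a coupling with $\tn{\ell^{[n]}-\theta\cdot Z}_{q_i}\le\epsilon_i$. By (A1) and (A3), $T_{\ell^{[n]}}$ is $n^w$ times the pull-back of $T_\ell$ by an affine map. The linear part $(ng(\theta_*))^{-1/2}$ of this map and its inverse are both bounded on the class. So we can choose a pair for which $\ell_i=\ell^{[n]}$ has a derivative of $T_{\ell_i}$ at $0$, of order at most $r$, whose norm exceeds $i$.

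Apply Lemma \ref{L:glue} to this sequence. By (A2) and (A3), the tensor field of the resulting model has derivatives of order at most $r$ that are unbounded along $p_i\to0$. This contradicts its smoothness at $0$.

\medskip\noindent
\emph{Claim 2: Let $m=q(1)$. Suppose that $\ell,\tilde\ell\in\cE$ are defined on the same probability space, that their derivatives of orders $0,\dots,m$ at $\theta_*$ agree almost surely, and that their Fisher information there is positive definite. Then $T_\ell(\theta_*)=T_{\tilde\ell}(\theta_*)$.}

We may take $\theta_*=0$ and use the same vector $\xi$ for both functions. For small $\delta>0$, put
\[
\ell^\delta=\ell+\chi(\theta/\delta)(\tilde\ell-\ell).
\]
By Taylor's theorem, the last term and its derivatives of order at most $m$ are bounded by $C\delta|\xi|$. So for $|\theta|\le\delta$, the measure that $\ell^\delta$ assigns to $\theta$ has a density with respect to $P_0$ that tends to $1$ in $L^2(P_0)$, uniformly as $\delta\to0$. It follows that $\ell^\delta$ is $(m,B)$-bounded at all these points, with $B$ independent of $\delta$. By Claim 1, $T_{\ell^\delta}(\delta e_1)-T_{\ell^\delta}(0)=O(\delta)$. But $\ell^\delta=\tilde\ell$ near $0$ and $\ell^\delta=\ell$ near $\delta e_1$. So $T_\ell(\delta e_1)-T_{\tilde\ell}(0)=O(\delta)$, and the claim follows on letting $\delta\to0$.

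\medskip
By a \emph{jet} we will mean a random vector $X=(X_\alpha)_{1\le|\alpha|\le m}$ with $\E e^{a|X|}<\infty$ for all $a$. Let $X'$ be its first-order part, let $\Sigma(X)=\Cov X'$, and regard a random vector in $\R^d$ as a jet whose other entries are zero. Put
\[
\ell_X(\theta)=\sum_\alpha X_\alpha\frac{\theta^\alpha}{\alpha!},\qquad
F(X)=T_{\ell_X}(0)\quad\text{when }\Sigma(X)>0.
\]
Then $F(X)$ depends only on the distribution of $X-\E X$. By Claim 2, if $\ell\in\cE$ vanishes at $0$ and has jet $X$ there, then $T_\ell(0)=F(X)$. The next claim turns smoothness in $\theta$ into regularity in $X$. It is essential that the exponent
\[
\gamma=(m+1)^{-2}
\]
does not depend on $r$.

\medskip\noindent
\emph{Claim 3: Let $r\ge1$, $q=2q(r)$ and $B>0$. Suppose that the jets $Y_A$, indexed by the subsets $A$ of $\{1,\dots,r\}$, are defined on one probability space and satisfy
\[
\E e^{|Y_A|}\le B,\qquad\|Y_A\|_q\le Bt^{|A|},\qquad\Sigma(Y_\emptyset)\ge B^{-1}I.
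\]
Put $X_S=\sum_{A\subseteq S}Y_A$. Then, uniformly over such jets as $t\to0$,}
\begin{equation}
\label{E:cube}
\sum_{S\subseteq\{1,\dots,r\}}(-1)^{|S|}F(X_S)=O(t^{\gamma r}).
\end{equation}

Let $\delta=t^\gamma$, and for $a=1,\dots,r$ and $S\subseteq\{1,\dots,r\}$ define
\[
\omega_a(\theta)=\bigg(1-\Big(\frac{\theta\cdot e_1}{a\delta}\Big)^{m+1}\bigg)^{m+1},
\qquad
\ell_S=\sum_{A\subseteq S}\ell_{Y_A}\prod_{a\in A}\omega_a .
\]
We first check that Claim 1 applies to $\ell_S$. The polynomial $\omega_a$ has degree $1/\gamma$ and its coefficients are $O(\delta^{-1/\gamma})=O(1/t)$. So on $|\theta|\le2$, each derivative of $\ell_S$ is $O(1)$ in $L^q(P)$. On the smaller ball $|\theta|\le r\delta$ we have $\omega_a=O(1)$, $\nabla\omega_a=O(1/\delta)$ and $\ell_{Y_A}=O(\delta|Y_A|)$. Hence on that ball
\[
|\ell_S|\le C\delta\sum_A|Y_A|,\qquad
|\nabla\ell_S-Y_\emptyset'|\le C\delta|Y_\emptyset|+C\sum_{A\ne\emptyset}|Y_A|.
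\]
The first bound and the exponential moments show that $dP_\theta/dP\to1$ in $L^2(P)$. The second shows that $\nabla\ell_S-Y'_\emptyset\to0$ in $L^4(P)$. Both limits are uniform, so the Fisher information on this ball is $\Sigma(Y_\emptyset)+o(1)$. By the Cauchy--Schwarz inequality, $\ell_S$ is therefore $(q(r),B')$-bounded at every point of the ball, for some fixed $B'$ and all small $t$. Claim 1 now bounds the $r$-th derivative of $T_{\ell_S}$ there, so
\begin{equation}
\label{E:difference}
\sum_{a=0}^r(-1)^a\binom ra T_{\ell_S}(a\delta e_1)=O(\delta^r).
\end{equation}

Multiply (\ref{E:difference}) by $(-1)^{|S|}$ and sum over $S$. If $a\ge1$ and $a\notin S$, then $\ell_{S\cup\{a\}}-\ell_S$ is divisible by $\omega_a$, whose derivatives of orders $0,\dots,m$ vanish at $a\delta e_1$. So by Claim 2 the terms with $a\ge1$ cancel in pairs. Since $\omega_a=1+O(|\theta|^{m+1})$ at $0$, Claim 2 also gives $T_{\ell_S}(0)=F(X_S)$. This proves (\ref{E:cube}).

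\medskip
The case $r=1$ gives the following continuity property:
\begin{equation}
\label{E:continuity}
F(X_i)\to F(X)\ \text{ if $\Sigma(X)>0$, $X_i\to X$ in every $L^q$ and $\sup_i\E e^{2|X_i|}<\infty$.}
\end{equation}

We now use IID extensions a second time. Let $X^{*a}$ be the sum of $a$ independent copies of $X$, with $X^{*0}=0$. Define the dilation $D_nX=(n^{-|\alpha|/2}X_\alpha)_\alpha$, and put $R_nX=(D_nX)^{*n}$. By (A1)--(A3),
\[
F(R_nX)=n^{w-k/2}F(X)=n^{-j/2}F(X).
\]
For a centred jet with $\Sigma(X)\le I$, define
\[
\Phi(X)=F\big(X+(I-\Sigma(X))^{1/2}Z\big),
\]
where $Z$ is an independent standard normal vector in $\R^d$. The operation $R_n$ preserves $\Sigma$, respects independent sums and fixes centred normal distributions on $\R^d$. Therefore
\begin{equation}
\label{E:scaling}
\Phi(X)=n^{j/2}\Phi(R_nX)\qquad\text{for all }n\ge1.
\end{equation}
Fix positive integers $r$ and $s$ with $\gamma r>j$ and $\gamma s>j+2r$.

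\medskip\noindent
\emph{Claim 4: If $Y$ is a bounded, centred jet and $n\Sigma(Y)\le I$, then $a\mapsto\Phi(Y^{*a})$ is a polynomial of degree less than $r$ on $\{0,1,\dots,n\}$.}

It suffices to show that the $r$-th difference at $a$ vanishes whenever $a+r\le n$. By (\ref{E:scaling}), for every $N$ this difference equals
\begin{equation}
\label{E:lindeberg}
\pm N^{j/2}\sum_{S\subseteq\{1,\dots,r\}}(-1)^{|S|}\,\Phi\big((R_NY)^{*(a+|S|)}\big).
\end{equation}
Let $q=2q(r)$. There are independent pairs $(U_b,G_b)$, $b=1,\dots,r$, such that $U_b$ is distributed as $R_NY$, $G_b$ is centred normal on $\R^d$ with covariance $\Sigma(Y)$, and $\|U_b-G_b\|_q=O(N^{-1/2})$. For the first-order entries this is (\ref{E:CLT}), applied on the range of $\Sigma(Y)$, and for the other entries it is (\ref{E:MZ}). Independently of these pairs, let $W$ be the sum of $(R_NY)^{*a}$ and an independent centred normal vector with covariance $I-(a+r)\Sigma(Y)$. Put
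\[
Y_\emptyset=W+G_1+\dots+G_r,\qquad Y_{\{b\}}=U_b-G_b,\qquad Y_A=0\ \text{ for }|A|\ge2.
\]
Then $\Sigma(Y_\emptyset)=I$, and the exponential moments are bounded in $N$ by Hoeffding's inequality. Also
\[
X_S=W+\sum_{b\in S}U_b+\sum_{b\notin S}G_b,
\]
so $F(X_S)=\Phi((R_NY)^{*(a+|S|)})$. By Claim 3 with $t=N^{-1/2}$, the quantity (\ref{E:lindeberg}) is $O(N^{(j-\gamma r)/2})$. It does not depend on $N$, so it is zero.

\medskip\noindent
\emph{Claim 5: Let $\cJ_\nu$ be the vector space of centred jets on the uniform probability space with $\nu$ points. On the open, convex set $\{X\in\cJ_\nu:\Sigma(X)<I\}$, the function $\Phi$ is a polynomial of degree less than $s$.}

Apply Claim 4 to $Y=D_nX$, with $n\ge r$. Lagrange interpolation at $0,\dots,r-1$ and (\ref{E:scaling}) give
\begin{equation}
\label{E:lagrange}
\Phi(X)=n^{j/2}\sum_{a=0}^{r-1}L_a(n)\,\Phi\big((D_nX)^{*a}\big),
\end{equation}
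where the $L_a$ are fixed polynomials of degree $r-1$. For independent uniform points $x_1,\dots,x_a$ and an independent $Z$, put
\[
\Psi_a(X)=X(x_1)+\dots+X(x_a)+(I-a\Sigma(X))^{1/2}Z.
\]
This is a smooth map from a neighbourhood of $0$ in $\cJ_\nu$ to a finite-dimensional space of jets. It satisfies $\Sigma(\Psi_a(X))=I$ and $F(\Psi_a(X))=\Phi(X^{*a})$.

Take $X,H_1,\dots,H_s\in\cJ_\nu$ such that all the points $X+H_S$, where $H_S=\sum_{b\in S}H_b$, lie in the given convex set. For $A\subseteq\{1,\dots,s\}$ and large $n$, let
\[
Y_A=\sum_{S\subseteq A}(-1)^{|A|-|S|}\,\Psi_a\big(D_n(X+H_S)\big).
\]
This is a difference of order $|A|$ of a smooth map, with increments of size $O(n^{-1/2})$. So it is $O(n^{-|A|/2})$ in every norm on that finite-dimensional space. By M\"obius inversion, $\sum_{A\subseteq S}Y_A=\Psi_a(D_n(X+H_S))$. Claim 3, with $s$ in place of $r$, and (\ref{E:lagrange}) now give
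\[
\sum_{S\subseteq\{1,\dots,s\}}(-1)^{|S|}\Phi(X+H_S)=O\big(n^{j/2+r-1-\gamma s/2}\big)\to0.
\]
So all differences of $\Phi$ of order $s$ vanish. Since $\Phi$ is continuous by (\ref{E:continuity}), its distributional derivatives of order $s$ vanish, and the claim follows.

\medskip\noindent
\emph{Claim 6: There is a single polynomial in finitely many cumulants of $X$, each of order at least two, that equals $F(X)$ for every finitely-valued jet $X$ with $\Sigma(X)=I$.}

By Claim 5, where it is defined with $\Sigma(X)<I$, the function $\Phi(X-\E X)$ is a polynomial of degree less than $s$ in the $\nu$ values of $X$. It is symmetric in these values. When $\nu\ge s$, the products of moments of $X$ with total degree less than $s$ form a basis of the symmetric polynomials of degree less than $s$. Indeed, a product of $p$ moments is a positive multiple of the corresponding symmetrised monomial in $p$ of the values, plus symmetrised monomials in fewer values. So $\Phi(X-\E X)$ is a unique combination of these products.

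Repeating each value $\nu'$ times does not change the distribution of $X$. Hence the combinations for $\nu$ and for $\nu\nu'$ agree, and so the combination is the same for all $\nu\ge s$. It therefore gives $\Phi(X)$ for every centred, finitely-valued $X$ with rational probabilities and $\Sigma(X)<I$. A centred, finitely-valued $X$ with $\Sigma(X)=I$ can be realised on $[0,1]$ as a uniformly bounded limit of such jets in every $L^q$. So by (\ref{E:continuity}) the same formula gives $F(X)$. Expressing central moments in terms of cumulants proves the claim.

\medskip
We can now finish the proof. By Claims 2 and 6, there is a polynomial $Q$ such that (\ref{E:main}) holds for all models with finite data space, because $K_{11}=I$ and the other non-basic tensors vanish in normal coordinates. Orthogonal maps preserve normal coordinates, so $Q$ is equivariant by (A3) and Lemma \ref{L:free}. Replacing $\cM$ by $\cM^2$, and rescaling the coordinates so that they are again normal, multiplies $K_\lambda$ by $2^{-(|\lambda|-2)/2}$ and $T$ by $2^{-j/2}$. So by Lemma \ref{L:free} again, every monomial of $Q$ has degree $j$.

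Subtracting the natural tensor defined by $Q$, we may assume that $T$ vanishes on all models with finite data space. Consider any point of any model $\cM$. After an affine reparameterisation, the point is $0$ and Lemma \ref{L:finite} applies. Call the resulting model $\widetilde\cM$. Then
\[
T_\cM(0)=\lim_iT_\cM(p_i')=\lim_iT_{\widetilde\cM}(p_i')=T_{\widetilde\cM}(0)=\lim_iT_{\widetilde\cM}(p_i)=0,
\]
which completes the proof.
\end{proof}

\section{Applications to metrics, connections, priors and curvature}
\label{S:applications}

\subsection{The Fisher information metric}

The case of degree $0$ is Chentsov's theorem for general models. Here we do not even need the fields to be smooth.

\begin{corollary}
\label{C:metric}
Suppose that every model carries a continuous tensor field $T_\cM$ of order $2$, and that (A1)--(A3) hold with $w=1$. Then $T=cg$ for a constant $c$ that does not depend on the model.
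\end{corollary}

\begin{proof}
For smooth fields this is Theorem \ref{T:main} with $j=0$. In general, invariance under Euclidean motions gives $T=cI$ on the normal location model. Let $\ell\in\cE$ have $g(\theta_*)=I$. Then $T_{\ell^{[n]}}(0)=T_\ell(\theta_*)$ for every $n$. Lemmas \ref{L:clt} and \ref{L:glue} give a model whose tensor field equals $T_\ell(\theta_*)$ at $p_i$ and $cI$ at $p_i'$, for all large $i$. By continuity at $0$, these are equal. So $T=cg$ on $\cE$, and Lemma \ref{L:finite} extends this to all models as above.
\end{proof}

\subsection{The Amari--Chentsov tensor and its higher-order analogues}

By a \emph{product model} we mean one of the form $P_\theta\times P'_{\theta'}$, with parameter $(\theta,\theta')$.

\begin{corollary}
\label{C:connection}
The natural tensors of order $3$ and weight $1$ are
\begin{equation}
\label{E:three}
c_0\,\kappa_{abc}+c_1\,g_{ab}\tau_c+c_2\,g_{ac}\tau_b+c_3\,g_{bc}\tau_a .
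\end{equation}
A choice of smooth affine connection on every model is invariant under IID extensions, sufficient statistics and local reparameterisations if and only if it differs from the Levi-Civita connection of $g$ by such a tensor, with one index raised. If $d=1$, these are the $\alpha$-connections. If $d\ge2$, the $\alpha$-connections are exactly those for which, on every product model, all Christoffel symbols with indices from both factors vanish.
\end{corollary}

\begin{proof}
Here $j=1$, so the elementary tensors contain one factor of $\kappa$, which gives (\ref{E:three}). The Levi-Civita connection has the stated invariance, and the difference of two invariant connections, with its index lowered by $g$, has order $3$ and weight $1$. The $\alpha$-connections correspond to the multiples of $\kappa$ \cite[\S2.3]{AmariNagaoka}, and the four terms coincide when $d=1$. On a product model, the mixed components of $g$, $\kappa$ and the Levi-Civita connection vanish. Choose a product with $\tau\ne0$ on the second factor. Taking two equal indices from the first factor and one index from the second, in each of the three possible positions, gives $c_1=c_2=c_3=0$.
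\end{proof}

The Amari--Chentsov tensors of order $k\ge4$ are moments of the score, so they are sums of elementary tensors of different weights. Their parts of weight $1$ are the cumulants of the score, which have the following characterisation.

\begin{corollary}
\label{C:additive}
Let $k\ge2$. Suppose that $T$ is smooth, satisfies (A2) and (A3), and is additive, meaning that the field of $(P_\theta\times P'_\theta)_{\theta\in\Theta}$ is always the sum of the fields of $(P_\theta)$ and $(P'_\theta)$. Then $T$ is a constant multiple of the $k$-th cumulant $K_{1\cdots1}$ of the score.
\end{corollary}

\begin{proof}
Additivity implies (A1) with $w=1$. By Theorem \ref{T:main}, in arbitrary coordinates $T(0)=f(z)$ for a rational function $f$. Here $z$ lists the joint cumulants of orders $2,\dots,m$ of the derivatives of $\ell$ of orders $1,\dots,m$, for some $m\ge k$. The attainable $z$ have non-empty interior, as in Lemma \ref{L:free}. So $f(z+z')=f(z)+f(z')$ identically, and differentiating this shows that $f$ is linear. Changes of coordinates fixing $0$ act linearly on $z$, and $f$ is equivariant for them at attainable $z$, hence at all $z$.

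For the $m$-jet $h$ of a function with $h(0)=0$ and $dh(0)\neq0$, put $z(h)=(h^{\otimes p})_{2\le p\le m}$. These vectors span the domain of $f$. If $h$ is the first coordinate function, then invariance under rescaling the other coordinates gives $f(z(h))=c\,dh^{\otimes k}$. Any other $h$ is the first coordinate in some chart, so it satisfies the same equation. Thus $f$ is $c$ times the $k$-th cumulant of the score.
\end{proof}

\subsection{The Jeffreys prior}

Invariance conditions for priors, including invariance under repeated sampling, were studied by Hartigan \cite{Hartigan}. Let $\pi_J=\sqrt{\det g}\,d\theta$ be the Jeffreys prior.

\begin{corollary}
\label{C:prior}
Suppose that every model carries a measure $\pi$ on its parameter space with a smooth, positive density. Suppose that, up to locally constant factors, $\pi$ is invariant under IID extensions, sufficient statistics and local reparameterisations. If $d\ge2$ then $\pi\propto\pi_J$ on every connected parameter space. If $d=1$ then $\pi\propto\exp(c\int\tau)\,\pi_J$ there, for a constant $c$ that does not depend on the model.
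\end{corollary}

\begin{proof}
The one-form $d\log(\pi/\pi_J)$ is natural of weight $0$, so $j=1$ and it equals $c\tau$. This settles the case $d=1$. Since this form is closed, it remains to show that $\tau$ is not always closed when $d\ge2$. Normalise $\ell$ to be a log-density and denote its derivatives by subscripts. At the centre of normal coordinates $\partial_eg_{bc}=\kappa_{bce}$, so
\[
\partial_e\tau_a=-\sum_{b,c}\kappa_{abc}\kappa_{bce}+\sum_b\E\big[\ell_{ae}\ell_b^2+2\ell_{be}\ell_a\ell_b+\ell_a\ell_e\ell_b^2\big].
\]
Using $\E\ell_{be}=-g_{be}$, we obtain
\[
\partial_e\tau_a-\partial_a\tau_e=2\sum_b\big[(K_{211})_{be,a,b}-(K_{211})_{ba,e,b}\big].
\]
For $a\ne e$ this is a non-zero linear function on $W_{211}$, so by Lemma \ref{L:free} it is non-zero for some model.
\end{proof}

The exceptional priors in dimension one are the $\alpha$-parallel priors of \cite{TakeuchiAmari}.

\subsection{Statistical curvature}

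\begin{corollary}
\label{C:curvature}
The natural scalars of weight $-1$ form a space of dimension $7$ if $d\ge2$, and of dimension $4$ if $d=1$. When $d=1$, any such scalar that is non-negative and vanishes on all one-parameter exponential families is a constant multiple of Efron's squared curvature $K_{22}/g^2$.
\end{corollary}

\begin{proof}
Here $j=2$. In normal coordinates, with repeated indices summed and blocks separated by commas, the elementary scalars are
\[
\kappa_{abc}\kappa_{abc},\quad\tau_a\tau_a,\quad K_{a,a,b,b},\quad K_{aa,b,b},\quad K_{ab,a,b},\quad K_{aa,bb},\quad K_{ab,ab}.
\]
These polynomials are linearly independent if $d\ge2$. If $d=1$ they reduce to $\kappa^2$, $K_{1111}$, $K_{211}$ and $K_{22}$.

Let $d=1$. On an exponential family the natural parameter is canonical and $V_2$ is not random, so $K_{211}=K_{22}=0$, while $(\kappa,K_{1111})$ ranges over a set with non-empty interior. So a scalar that vanishes on these families has the form $cK_{211}+c'K_{22}$. In a model from Lemma \ref{L:free} with $K_{211}\ne0$, multiply $X_2$ by a real number $t$. The scalar becomes $ctK_{211}+c't^2K_{22}$, which is non-negative for all $t$ only if $c=0$.
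\end{proof}

\begin{remark}
\label{R:expansions}
Condition (A1) holds automatically for the coefficients of a large-sample expansion. Suppose that a scalar $U$, which need not be local, has for every model an expansion
\[
U_{\cM^n}(\theta)=\sum_{i=1}^pn^{w_i}\,T^{(i)}_\cM(\theta)+o(n^{w_p}),\qquad w_1>\dots>w_p.
\]
Since $(\cM^a)^n=\cM^{an}$, the uniqueness of such expansions gives $T^{(i)}_{\cM^a}=a^{w_i}T^{(i)}_\cM$. So if the coefficients are smooth and satisfy (A2) and (A3), then only the powers $1,n^{-1},n^{-2},\dots$ can occur. The coefficient of $1$ is a universal constant, and the coefficient of $n^{-1}$ is a universal combination of the scalars in Corollary \ref{C:curvature}. Each coefficient is determined by its values on finitely many models with finite data space.
\end{remark}

\section{Discussion}
\label{S:discussion}

The proof can be summarised as follows. After rescaling, a large sample from a curved exponential family is close to the normal location model. Infinitely many such samples can be planted in one smooth model, so smoothness of the tensor field on that single model gives bounds that hold uniformly across models. Polynomial interpolation in the parameter converts these into bounds on the finite differences of the tensor as the model varies. The central limit theorem then makes differences of high order smaller than the scaling law allows, unless they are zero. So the tensor is a polynomial in moments, and orthogonal invariance identifies the possible polynomials.

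The exponent $j=k-2w$ measures how far beyond the normal approximation an invariant can see. For $j=0$ it sees only the Fisher information, for $j=1$ it sees the skewness of the score, and for $j=2$ it first sees curvature. The two parts of Chentsov's theorem, on metrics and on connections, correspond to the first two of these levels. Dowty suggested Edgeworth expansions as a way to go past the first level. The proof above needs only a rate in the central limit theorem, which is why lattice distributions require no separate treatment.

Our hypotheses are not simply weaker than those of \cite{Dowty}. We assume no continuity in the model, but we require the tensor to be defined on all $d$-dimensional models, since the glued models in general are not exponential families. The theorem concerns local quantities that do not depend on the observed data, so it does not cover observed information, or priors that use the global shape of the parameter space or a distinguished parameter of interest. It also says nothing about non-regular models, whose limits need not be normal.

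\appendix
\section{Proofs of the gluing lemmas}
\label{S:gluing}

Let $\chi$ be as in Section \ref{S:main}, let $\rho_i=2^{-i-2}$, and let $\mathcal B_i$ be the closed ball with centre $p_i$ and radius $\rho_i$. These balls are disjoint, they lie in the unit ball, and each $p_i'$ has a neighbourhood that meets none of them.

\begin{proof}[Proof of Lemma \ref{L:glue}]
Put $u_i=\ell_i-\theta\cdot Z_i$. We first construct a random function $v_i$, supported in $|\theta|<\rho_i$ and equal to $u_i$ on a non-random neighbourhood of $0$, such that
\begin{equation}
\label{E:vi}
\tn{v_i}_i\le2^{-i}\qquad\text{and}\qquad\sup_\theta\E e^{4|v_i(\theta)|}\le e^9.
\end{equation}
Let $\beta:\R\to[-2,2]$ be smooth and compactly supported, with $\beta(y)=y$ for $|y|\le1$. For $\sigma>0$ so small that $\chi(\theta/\rho_i)=1$ on $|\theta|\le\sigma$, put
\[
v_i=\chi(\theta/\rho_i)\,\beta(u_i)+\chi(\theta/\sigma)\big(u_i-\beta(u_i)\big).
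\]
The first term and its derivatives of order at most $i$ are bounded by $C_i(U+\dots+U^i)$, where $U=\max_{|\alpha|\le i}|\partial^\alpha u_i(\theta)|$ and $C_i$ does not depend on $\ell_i$. So if $q_i=2i^2$ and $\epsilon_i$ is small enough, this term has $\tn{\cdot}_i$-norm at most $2^{-i-1}$.

For the second term, write $u_i=\eta\cdot\zeta$, where $\zeta$ has all exponential moments. Since $u_i(0)=0$, we have $|u_i|\le C\sigma|\zeta|$ on $|\theta|\le\sigma$, with $C$ independent of $\sigma$. So the second term vanishes unless $C\sigma|\zeta|>1$, and its derivatives of order at most $i$ are $O(\sigma^{-i}(1+|\zeta|)^i)$. Its norm therefore tends to $0$ with $\sigma$. Also $|v_i|\le2+C\sigma|\zeta|$. Hence (\ref{E:vi}) holds for small $\sigma$. Note that every derivative of $v_i$ is bounded by a polynomial in $|\zeta|$.

Let $P$ be the product of the standard normal and uniform distributions on $\R^d\times[0,1]$. Using conditional distributions given $Z_i$, we may realise every pair $(Z_i,\ell_i)$ on this space, with $Z_i(z,y)=z$. Define
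\[
\ell(z,y,\theta)=\theta\cdot z+\sum_iv_i(z-p_i,\,y,\,\theta-p_i).
\]
The distributions of $(z-p_i,y)$ have densities with respect to $P$ that are bounded in $L^2(P)$. So for $i\ge|\alpha|+d$, the Cauchy--Schwarz inequality, the Sobolev embedding $W^{d,2}\subset C^0$ and (\ref{E:vi}) show that the supremum of the $\alpha$-th derivative of the $i$-th summand has expectation $O(2^{-i})$. Hence, almost surely, the series converges uniformly with all its derivatives, and these vanish at $\theta=0$.

For $\theta\in\mathcal B_i$, put $\theta'=\theta-p_i$ and $z'=z-p_i$. Then
\begin{equation}
\label{E:shift}
e^{\ell}\,dP(z,y)=e^{|p_i|^2/2+\theta'\cdot p_i}\;e^{\theta'\cdot z'+v_i(z',y,\theta')}\,dP(z',y).
\end{equation}
So the integral in (\ref{E:moments}) is at most a constant times
\[
\big\|1+|Z_i|+|\partial^\alpha v_i(\theta')|\big\|_{2q}^q\;\big\|e^{|Z_i|}\big\|_4\;\big\|e^{|v_i(\theta')|}\big\|_4,
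\]
where the first factor is omitted if $q=0$. This is bounded on each ball, and by (\ref{E:vi}) the bound is uniform for $i\ge\max(2q,|\alpha|)$. Outside the balls, $\ell$ and its derivatives agree with those of $\theta\cdot z$. Thus (\ref{E:moments}) holds, and the Fisher information at $0$ is $I$. Near $p_i$ we have $\theta'\cdot z'+v_i=\ell_i(\theta')$, so (\ref{E:shift}) gives the required equivalence. Near $p_i'$, the statistic $z$ is sufficient and has distribution $N(\theta,I)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:finite}]
Let $\cM=\cM(\ell)$ and $\delta_i=2^{-i^2}$. By (\ref{E:envelope}), the function
\[
H_i(x)=\sup_{|\theta|\le1}\Big(1+\sum_{1\le|\alpha|\le i}|\partial^\alpha\ell(x,\theta)|^2\Big)^ie^{\ell(x,\theta)}
\]
is integrable. The smooth functions on $\mathcal B_i$ are separable in the $C^i$ norm. Fix a dense sequence, and let $h_i(x,\cdot)$ be its first member that lies within $\delta_i$ of $\ell(x,\cdot)-\ell(x,p_i)$. This choice is measurable in $x$. So there is a set $\Omega_i\subseteq\cX$ on which only finitely many members are used and for which $\int_{\cX\setminus\Omega_i}H_i\,d\mu\le\delta_i$.

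Put $\chi_i(\theta)=\chi((\theta-p_i)/\rho_i)$ and $\phi_i(\theta)=\theta-\chi_i(\theta)(\theta-p_i)$, so that $\phi_i$ maps $\mathcal B_i$ into itself. Let $\tilde\ell=\ell$ outside the balls, and for $\theta\in\mathcal B_i$ let
\[
\tilde\ell(x,\theta)=
\begin{cases}
(1-\chi_i(\theta))\,\ell(x,\theta)+\chi_i(\theta)\big(\ell(x,p_i)+h_i(x,\theta)\big)&\text{if }x\in\Omega_i,\\
\ell(x,\phi_i(\theta))&\text{if }x\notin\Omega_i.
\end{cases}
\]
For fixed $s$, the derivatives of $\chi_i$ and $\phi_i$ of order $s$ are $O(2^{is})$. So for $x\in\Omega_i$ and $i\ge s$, the $C^s$ norm of $\tilde\ell-\ell$ on $\mathcal B_i$ is $O(2^{is}\delta_i)$. Since $H_i\ge e^{\ell(0)}$, the Borel--Cantelli lemma shows that almost every $x$ lies in all but finitely many $\Omega_i$. For such $x$, the function $\tilde\ell-\ell$ is smooth and all its derivatives vanish at $0$.

Condition (\ref{E:moments}) holds for $\tilde\ell$ on each single ball, by (\ref{E:envelope}) and because $h_i$ takes finitely many values on $\Omega_i$. For fixed $\alpha$ and $q$ and large $i$, the contribution of $\Omega_i$ to the integral is uniformly bounded by the preceding estimate, and the contribution of its complement is at most
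\[
C\,2^{i|\alpha|q}\int_{\cX\setminus\Omega_i}H_i\,d\mu\le C\,2^{i|\alpha|q}\delta_i\to0.
\]
So (\ref{E:moments}) holds, and $\tilde\ell$ has the same Fisher information at $0$ as $\ell$. Near $p_i'$ we have $\tilde\ell=\ell$. Near $p_i$, the function $\tilde\ell(x,\cdot)-\ell(x,p_i)$ is $h_i(x,\cdot)$ if $x\in\Omega_i$ and is $0$ otherwise. There are only finitely many possibilities, and the statistic that records which one occurs is sufficient by the factorisation criterion.
\end{proof}

\end{document}
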